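# Chordal Guardian Normal Form: Exact Guarantees for Versatile Publishing against a Random-Worlds Adversary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Versatile publishing releases several overlapping sub-tables of one microdata table. The Guardian Normal Form (GNF) of Jin, Zhang, Zhang and Das is a sufficient condition on the schema for a privacy rule $Q\nrightarrow S$ to hold over the whole release. We give a necessary and sufficient condition and determine the exact worst-case disclosure of every schema.

We assume exact or bucketized sub-tables and a random-worlds adversary. The rules enforced on $S$ are closed convex constraints that the overall distribution of $S$ meets with slack. The worst case ranges over all table sizes and all domains of the other attributes.

Every schema has a *core*, computable in polynomial time. If the core is chordal and each of its cliques lies in an enforced rule, an explicit product formula gives the closed convex hull of the adversary's possible posteriors. Otherwise, however strict the enforced rules are, some compliant release determines $S$ from $Q$ on all but an arbitrarily small fraction of the rows. It follows that a common nontrivial guarantee survives without loss exactly when a single enforced rule, possibly the empty one, separates $Q$ from $S$.

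**Keywords:** Privacy preservation, Versatile publishing, Guardian normal form, Chordal graphs

## 1. INTRODUCTION

A hospital that publishes discharge records usually has several associations to hide. Jin et al. [7] express each as a privacy rule $Q\nrightarrow S$: knowing the attributes $Q$ of a patient should tell an adversary little about the attribute $S$. They split the microdata into sub-tables and anonymize each one separately. Their main result, the *GNF theorem* [7, Theorem 4.1], says that a rule holds over the whole release if $S$ is disconnected from $Q$, or if one suitably anonymized *guardian table* carries every connection between them.

### 1.1 Motivation

The GNF theorem is silent about the schemas it rejects, and these differ greatly. Table 1 lists four of them. Each enforced rule says that its left-hand side (LHS) changes the odds between any two values of $S$ by a factor of at most $e^{\varepsilon}$. The last column gives the exact worst-case exponent for an adversary who knows $Q$.

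**Table 1: Four schemas that are not in GNF**

| | Published sub-tables | LHS of enforced rules | $Q$ | Worst case |
|---|---|---|---|---|
| (a) | (gender, age), (age, hospital, $S$), (hospital, race, $S$) | {age} | gender | $\varepsilon$ |
| (b) | (age, $S$), (gender, $S$) | {age}, {gender} | age, gender | $2\varepsilon$ |
| (c) | (age, hospital, $S$), (gender, hospital, $S$) | {age, hospital}, {gender, hospital} | age, gender | $3\varepsilon$ |
| (d) | those of (c), and (age, gender) | as in (c) | age, gender | $\infty$ |

Schema (a) loses nothing. In (c), two tables cost three times as much as one. In (d), a table that does not contain $S$ destroys the guarantee for every $\varepsilon>0$.

### 1.2 Challenges to an Exact Criterion

For a general schema, the adversary's posterior is a ratio of counts of contingency tables, with no product formula. An exact criterion must also come with a worst-case table for every schema, and that table must obey all enforced rules at once. The usual intersection attack [5] works because each release excludes some values of $S$. It is unavailable when every enforced rule keeps the distribution of $S$ close to its overall distribution.

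### 1.3 Outline of Technical Results

We delete the parts of the schema that either miss $Q$ or have no contact with $S$, provided that their boundary is published together with $S$. What remains is the core. If it is chordal and covered by enforced rules, we compute the posterior exactly for every table size. A construction from rare events shows that the factors in this formula can be driven to their extremes simultaneously.

In all other cases we split $S$ into integer shares and route them through the schema so that each enforced rule misses one share. The published tables still reveal all second moments of the shares. These force the shares to add up to $S$ in almost every row.

### 1.4 Summary of Contributions

All results hold in the model of §2: exact or bucketized sub-tables, a random-worlds adversary, convex guarantees with slack, and unrestricted domains for the attributes other than $S$.

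- We determine the worst-case disclosure of every schema, which gives a necessary and sufficient normal form (Theorem 4.1).
- We characterize the schemas that preserve a common guarantee without loss. They strictly include those in GNF. When only bucket rules are enforced, GNF is also necessary (Theorem 5.1 and its corollary).
- We give the exact composition constant for amplification (Theorem 5.2).
- We show that enforcing $\ell$-diversity on other attributes does not change these answers (Theorem 5.3).

§2 fixes the model and §3 introduces the core. §4 contains the main theorem and §5 its consequences. Earlier work is discussed in §6, and the lemmas are proved in Appendix A.

## 2. VERSATILE PUBLISHING

### 2.1 Notations

Let $T$ be a table with $n$ ordered rows over attributes $V\cup\{S\}$, where $S\notin V$ and all domains are finite. The domain $\Sigma$ of $S$ has at least two values, and $\Delta$ is the set of distributions on $\Sigma$. We write $f(x_X)$ for the fraction of rows with value $x_X$ on the attributes $X$, and $f(\cdot\mid x_X)$ for the distribution of $S$ among those rows.

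A *schema* $\mathcal H$ is a family of attribute sets that covers $V\cup\{S\}$. The *release* consists of the histogram of $T$ on each $H\in\mathcal H$.

Bucketization is a special case. To bucketize a sub-table with quasi-identifiers $X$ on an attribute $A$, add the bucket number $B$ to $V$, and put $X\cup\{B\}$ and $\{B,A\}$ in $\mathcal H$. These are the two tables that anatomy [21] publishes.

We use the *random-worlds* adversary [2, 14]. After seeing the release, this adversary regards all members of
$$\Omega=\{\text{tables with the same release as }T\}$$
as equally likely. Let $\mu$ be the law of a fixed row $t$ of a uniform member of $\Omega$. By symmetry, it is the same for all rows. An adversary who knows $t[Q]=x$ has posterior $\mu(\cdot\mid x)$ on $t[S]$.

### 2.2 Privacy Guarantee

Fix a strictly positive rational distribution $\pi\in\Delta$, the overall distribution of $S$. A *guarantee* is a closed convex set $K\subseteq\Delta$ with $\pi$ in its interior. Interiors are taken in the affine hull of $\Delta$. Three examples are:

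- $\ell$-diversity [12] in the form $\max_s p(s)\le 1/\ell$, when $\max_s\pi(s)<1/\ell$;
- $t$-closeness [11] with $t>0$;
- amplification [4], given for $\varepsilon>0$ by
$$K(\varepsilon)=\{p:\ p(s)\pi(s')\le e^{\varepsilon}p(s')\pi(s)\text{ for all }s,s'\}.$$

### 2.3 Enforced and Guaranteed Rules

Call $Z\subseteq V$ *anchored* if $Z\cup\{S\}\subseteq H$ for some $H\in\mathcal H$. The publisher enforces rules $L\nrightarrow S$ for a family $\mathcal L$ of anchored sets. Each nonempty $L\in\mathcal L$ has its own guarantee $K_L$. By convention, $\emptyset\in\mathcal L$ and $K_\emptyset=\{\pi\}$. A sub-table bucketized on $S$ enforces the *bucket rule* $\{B\}\nrightarrow S$.

A table is *compliant* if $f(\cdot\mid x_L)\in K_L$ for every $L\in\mathcal L$ and every value $x_L$ that occurs. Compliance depends only on the release.

**DEFINITION 1.** *(Risk Region) For $Q\subseteq V$, the risk region $\mathcal R$ is the closed convex hull of all posteriors $\mu(\cdot\mid x_Q)$ with $\mu(x_Q)>0$. Here $T$ ranges over all compliant tables, of any size and with any finite domains for $V$. For a closed convex set $K$, the schema guarantees $Q\nrightarrow S$ at level $K$ if $\mathcal R\subseteq K$.*

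A requirement consisting of several rules is checked one rule at a time.

## 3. THE CORE OF A SCHEMA

Let $G$ be the graph on $V$ in which two attributes are adjacent if some $H\in\mathcal H$ contains both. The attribute $S$ is not a vertex, and every anchored set is a clique. Let $N$ be the union of the anchored sets, that is, the set of attributes published together with $S$.

For $D\subseteq V$, let $\partial D$ be the set of vertices outside $D$ with a neighbor in $D$. Two sets *touch* if they intersect or are joined by an edge. A set $Z$ *shields* $Q$ if it meets every path in $G$ from $Q$ to $N$, including paths with one vertex.

**DEFINITION 2.** *(Core) A nonempty connected set $D\subseteq V$ is removable if $\partial D$ is anchored and $D$ misses at least one of $Q$ and $N$. The core $W$ is the set of vertices that lie in no removable set.*

In Table 1, the core is {age} for (a). It is all of $V$ for (b), (c) and (d), where it induces two isolated vertices, a path and a triangle, respectively.

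**LEMMA 1.**

*(a) Every component of $G-W$ is removable.*

*(b) If $Z$ is anchored, every component of $G-Z$ that meets $W$ meets both $Q$ and $N$.*

*(c) An anchored set $Z$ shields $Q$ if and only if $W\subseteq Z$.*

*(d) $W$ can be computed with $O(|\mathcal H|)$ searches of $G$.*

The proof is in Appendix A.1.

## 4. CHORDAL GUARDIAN NORMAL FORM

### 4.1 Basic Ideas

A graph is *chordal* if it has no induced cycle of length four or more.

**DEFINITION 3.** *(Guarded Core) The core is guarded if $G[W]$ is chordal and every clique of $G[W]$ is contained in some $L\in\mathcal L$.*

**Guarded Case.** We use the following standard facts [10, 19]. The maximal cliques of a chordal graph can be ordered as $M_1,\dots,M_k$ so that, for each $j\ge2$, the *separator*
$$Z_j=M_j\cap(M_1\cup\dots\cup M_{j-1})$$
is contained in an earlier $M_i$. No separator is a maximal clique. If the graph has $r$ components, exactly $r-1$ of $Z_2,\dots,Z_k$ are empty. Chordality can be tested, and such an order found, in polynomial time.

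Fix such an order for $G[W]$. If $W=\emptyset$, take $k=1$ and $M_1=\emptyset$.

**LEMMA 2.** *Suppose the core is guarded, and let $x$ be a value of $W\cup Q$ with $\mu(x)>0$. Then, with $0/0=0$,*
$$\mu(s\mid x)\ \propto\ f(s\mid x_{M_1})\prod_{j=2}^k\frac{f(s\mid x_{M_j})}{f(s\mid x_{Z_j})}.\tag{1}$$

The proof is in Appendix A.2. Only the core has to be chordal, and (1) is exact for every $n$.

Let $\mathcal C$ be the set of distinct members of the list $M_1,\dots,M_k,Z_2,\dots,Z_k$. For $C\in\mathcal C$, put
$$\Gamma_C=\bigcap\{K_L:\ L\in\mathcal L,\ C\subseteq L\}.$$
Thus $\Gamma_\emptyset=\{\pi\}$, and every other $\Gamma_C$ is a guarantee. A *profile* $p$ chooses a strictly positive $p_C\in\Gamma_C$ for each $C\in\mathcal C$. It defines a distribution $\Phi(p)$ by
$$\Phi(p)(s)\ \propto\ \frac{\prod_{j=1}^k p_{M_j}(s)}{\prod_{j=2}^k p_{Z_j}(s)}.\tag{2}$$

The factors in (1) come from a single table and constrain one another. The next lemma shows that this does not help the publisher in the worst case.

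**LEMMA 3.** *If the core is guarded, then $\Phi(p)\in\mathcal R$ for every profile $p$.*

The proof is in Appendix A.3.

**Unguarded Case.** Here no choice of thresholds protects $S$.

**LEMMA 4.** *Suppose the core is not guarded. For every $\eta>0$, there are a compliant table $T$ and a function $g$ such that, in every table with the same release as $T$, the equality $g(t[Q])=t[S]$ holds for at least a $1-\eta$ fraction of the rows $t$.*

The proof is in Appendix A.4. Since the conclusion holds in every member of $\Omega$, this attack does not depend on the random-worlds assumption.

### 4.2 Definition of CGNF

**DEFINITION 4.** *(CGNF) A schema with its enforced rules is in Chordal Guardian Normal Form for $Q\nrightarrow S$ at level $K$ if the core is guarded and $\Phi(p)\in K$ for every profile $p$.*

**THEOREM 4.1.** *In the model of §2, the following hold for every schema, every family of enforced rules and every $Q\subseteq V$.*

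*(a) If the core is guarded, $\mathcal R$ is the closed convex hull of $\{\Phi(p): p\text{ a profile}\}$.*

*(b) If the core is not guarded, the disclosure of Lemma 4 occurs and $\mathcal R=\Delta$.*

*Hence, for every closed convex $K\subsetneq\Delta$, the schema guarantees $Q\nrightarrow S$ at level $K$ if and only if it is in CGNF. Which of (a) and (b) applies can be decided in time polynomial in the size of $\mathcal H$ and $\mathcal L$.*

PROOF. (a) Lemma 3 gives one inclusion. For the other, take a compliant table and a value $x$ of $W\cup Q$ with $\mu(x)>0$. Put $q_C=f(\cdot\mid x_C)$. If $C\subseteq L\in\mathcal L$, then $q_C$ is a mixture of distributions $f(\cdot\mid y_L)\in K_L$. Hence $q_C\in\Gamma_C$.

The $q_C$ may have zero entries, so for $0<\tau<1$ define a profile by
$$p^\tau_{M_j}=(1-\tau^2)q_{M_j}+\tau^2\pi,\qquad p^\tau_{Z_j}=(1-\tau)q_{Z_j}+\tau\pi.$$
If $q_{Z_j}(s)=0$, then $q_{M_j}(s)=0$ because $Z_j\subseteq M_j$. In that case $p^\tau_{M_j}(s)/p^\tau_{Z_j}(s)=\tau$. So the right side of (2) tends to the right side of (1) as $\tau\to0$, and $\Phi(p^\tau)\to\mu(\cdot\mid x)$. Finally, $\mu(\cdot\mid x_Q)$ is a mixture of such posteriors.

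(b) Fix $s\in\Sigma$ and apply Lemma 4 with $\eta<\pi(s)$. Under $\mu$, the value $t[S]$ has law $\pi$ and differs from $g(t[Q])$ with probability at most $\eta$. Therefore
$$\mu\big(t[S]=s\mid g(t[Q])=s\big)\ \ge\ 1-\eta/\pi(s).$$
Some single value $x_Q$ gives at least this posterior probability. Letting $\eta\to0$ shows that $\mathcal R$ contains every vertex of $\Delta$.

The running time follows from Lemma 1(d) and the facts on chordal graphs in §4.1. □

## 5. CONSEQUENCES FOR SCHEMA DESIGN

### 5.1 Publishing without Loss

For the question that GNF addresses, CGNF reduces to one reachability test per enforced rule.

**THEOREM 5.1.** *Suppose all nonempty enforced rules use the same guarantee $K\ne\Delta$. The schema guarantees $Q\nrightarrow S$ at level $K$ if and only if some $L\in\mathcal L$, possibly empty, shields $Q$.*

PROOF. If $L$ shields $Q$, then $W\subseteq L$ by Lemma 1(c). The core is then guarded with $k=1$, and $\Phi(p)=p_W\in K$.

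Suppose that no $L$ shields $Q$ and yet $\mathcal R\subseteq K$. By Theorem 4.1 the core is guarded, and by Lemma 1(c) we have $k\ge2$. For a positive $u\in K$, take the profile with $p_{M_1}=p_{M_2}=u$ and all other entries equal to $\pi$. It shows that the normalization of $u^2/\pi$ lies in $K$.

Now let $q\in\Delta$ be any positive distribution. For a large integer $a$, the normalization of $\pi\,(q/\pi)^{2^{-a}}$ is close to $\pi$ and so lies in $K$. Applying the map $u\mapsto u^2/\pi$ to it $a$ times gives $q\in K$. Since $K$ is closed, $K=\Delta$, a contradiction. □

We can now locate GNF exactly. In [7], a guardian table is a sub-table such that

1. it contains $S$;
2. it protects $S$ against the set $E$ of its other attributes that are in $Q$ or are reachable from $Q$ through the other sub-tables;
3. deleting $S$ from it disconnects $S$ from $Q$.

In our model, condition 2 means one of two things. Either the sub-table is exact and $E$ lies in a member of $\mathcal L$, or it is bucketized on $S$ and its bucket rule is enforced.

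**COROLLARY 5.1.1.** *In the setting of Theorem 5.1, let $Q$ contain no bucket number. If the rule satisfies GNF, some member of $\mathcal L$ shields $Q$. If all nonempty enforced rules are bucket rules, GNF is necessary as well as sufficient.*

PROOF. Bucket numbers do not change reachability among the original attributes. So $\emptyset$ shields $Q$ exactly when $S$ is disconnected from $Q$.

For a sub-table bucketized on $S$ with bucket number $B$, deleting $S$ from it has the same effect on that reachability as deleting $B$. Thus condition 3 holds exactly when $\{B\}$ shields $Q$. Together with Theorem 5.1, this proves the second claim and the bucketized case of the first.

For an exact guardian table, condition 3 forces every path from $Q$ to $N$ to end in that table. The first vertex of the path that belongs to the table lies in $E$. So $E$ shields $Q$. □

The GNF theorem is therefore a special case of the case $k=1$ of Theorem 4.1. Table 1(a) shows that the inclusion is strict.

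### 5.2 Exact Cost under Amplification

**THEOREM 5.2.** *Let $K_L=K(\varepsilon_L)$ with $\varepsilon_L>0$ for each nonempty $L\in\mathcal L$. Put $\varepsilon_\emptyset=0$ and $\varepsilon(C)=\min\{\varepsilon_L: C\subseteq L\in\mathcal L\}$. If the core is guarded, the least $\varepsilon^*\ge 0$ with $\mathcal R\subseteq K(\varepsilon^*)$ is*
$$\varepsilon^*=\sum_{j=1}^k\varepsilon(M_j)+\sum_{j=2}^k\varepsilon(Z_j).$$
*If all nonempty rules use the same $\varepsilon$ and the guarded core has $r\ge1$ components, then $\varepsilon^*=(2k-r)\varepsilon$. If the core is not guarded, no finite $\varepsilon^*$ exists.*

PROOF. A positive $q$ lies in $K(\varepsilon)$ exactly when $\ln(q/\pi)$ has oscillation (maximum minus minimum) at most $\varepsilon$. Also $\Gamma_C=K(\varepsilon(C))$. By (2), up to an additive constant,
$$\ln\frac{\Phi(p)}{\pi}=\sum_{j=1}^k\ln\frac{p_{M_j}}{\pi}-\sum_{j=2}^k\ln\frac{p_{Z_j}}{\pi}.$$
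Oscillation is subadditive, which gives the upper bound.

For equality, fix $s_0\in\Sigma$. Obtain $p_{M_j}$ from $\pi$ by multiplying the weight of $s_0$ by $e^{\varepsilon(M_j)}$ and normalizing. Obtain $p_{Z_j}$ in the same way with the factor $e^{-\varepsilon(Z_j)}$. All oscillations then add.

The value $(2k-r)\varepsilon$ follows because $k-r$ separators are nonempty. The last claim is Theorem 4.1(b). □

This proves the entries of Table 1.

### 5.3 Rules on Other Attributes

Like GNF, our criterion uses only the enforced rules whose right-hand side is $S$. Further rules can only shrink the risk region. Under $\ell$-diversity they do not shrink it at all.

**THEOREM 5.3.** *Suppose compliance also requires any number of rules $X\nrightarrow A$, where $A\in V\setminus X$ and $X\cup\{A\}$ lies in a member of $\mathcal H$. Suppose each requires every value of $A$ to have frequency at most $1/\ell$ given the value of $X$. Then Theorem 4.1 holds unchanged.*

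PROOF. The upper bound is unaffected. In the tables built for Lemmas 3 and 4, append to every attribute in $V$ an independent uniform label from $\{1,\dots,\lceil\ell\rceil\}$. The additional rules then hold, and the distributions $f(\cdot\mid x_X)$ of $S$ do not depend on the labels.

The proof of Lemma 4 applies without change. In the proof of Lemma 3, the chosen value of $Q$ now determines $t[V]$ up to labels, and (1) gives the same posterior for every choice of labels. □

## 6. RELATED WORK

The closest work is that of Jin et al. [7], from which we take the problem. Besides the GNF theorem, they prove that their inference axiom for rules is complete, using a parity table and 2-diversity. Lemma 4 develops this use of secret sharing in a setting where the adversary sees only sub-tables. We know of no earlier necessary and sufficient condition on schemas for this problem.

Several papers examine one given release. Kifer and Gehrke [9] test $\ell$-diversity on the maximum-entropy estimate built from decomposable marginals. Yao et al. [22] show that detecting $k$-anonymity violations in a set of views is hard in general. Shmueli and Tassa [17] give anonymization algorithms for sequential releases. Our question concerns all tables that comply with a schema.

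Ganta et al. [5] study composition attacks on separately anonymized datasets. Rameshwar and Tandon [15] compute the worst-case loss of distinct $\ell$-diversity when datasets are linked on common quasi-identifiers. Bai et al. [3] give conditions under which Pufferfish mechanisms compose. These results do not classify patterns of overlap among sub-tables. When all separators are empty, Theorem 5.2 is the familiar addition of log-likelihood ratios.

Our tools have classical sources. Deleting a removable set that misses $Q$ is the collapsing operation for log-linear models [1, 13]. The product formula for decomposable marginals is standard [10, 18], and the role of acyclicity in passing from local to global statements goes back to Vorob'ev [20]. The proof of Lemma 4 uses additive secret sharing, two-sided geometric noise as in [6], and a family of pairwise touching connected sets, which is a bramble in the sense of Seymour and Thomas [16].

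## 7. CONCLUSION

We have determined the worst-case posterior of a random-worlds adversary for every schema of exact or bucketized sub-tables, under convex guarantees with slack. A guarded core yields the product formula (2), and any other core permits almost total disclosure.

The positive results do not cover randomized perturbation, or adversaries with other priors such as those of Kifer [8]. The negative results use large tables and large domains for the attributes other than $S$, so a particular dataset may be safer than its schema. The exact risk region remains open for bounded domains, and when rules such as $t$-closeness are also enforced on other attributes.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

We use one observation repeatedly. If a connected set touches $D$ and is not contained in $D$, then it meets $\partial D$.

(a) Let $D$ and $D'$ be removable sets that touch, with neither containing the other. Then $D'$ meets $\partial D$ and $D$ meets $\partial D'$. Both boundaries lie in $N$, so both sets meet $N$. Hence both miss $Q$.

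Since $\partial D$ is a clique that meets $D'$, it lies in $D'\cup\partial D'$. Therefore $\partial(D\cup D')\subseteq\partial D'$, and $D\cup D'$ is removable. It follows that distinct maximal removable sets do not touch. Their union is $V\setminus W$, so they are the components of $G-W$.

(b) The boundary of such a component lies in $Z$ and is anchored. If the component missed $Q$ or $N$, it would be removable and would miss $W$.

(c) If $Z$ shields $Q$, no component of $G-Z$ meets both $Q$ and $N$. So $W\subseteq Z$ by (b). Conversely, by (a) no component of $G-W$ meets both, so $W$ and all its supersets shield $Q$.

(d) For each $H\in\mathcal H$ containing $S$, put $E=H\setminus\{S\}$. Let $U_E$ be the union of the components of $G-E$ that meet $Q$. Mark

1. every component of $G-E$ that misses $N$, and
2. every vertex outside $U_E\cup\partial U_E\cup(Q\cap E)$.

The components in 1 are removable. The set in 2 misses $Q$, and its boundary lies in $\partial U_E\cup(Q\cap E)\subseteq E$. So its components are removable too.

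Conversely, let $D$ be removable, and choose $H$ so that $\partial D\subseteq E$. If $D$ misses $N$, it is a component of $G-E$ and is marked in 1. Suppose $D$ misses $Q$. A component of $G-E$ that touches $D$ avoids $\partial D$, so it lies in $D$ and misses $Q$. Thus $D$ does not touch $U_E$, and it is marked in 2. The vertices that are never marked therefore form $W$. □

### A.2 Proof of Lemma 2

**A symmetry.** Let $U$ be a table on columns $X$. Consider the ways of adding columns $D$ subject to prescribed histograms on subsets of $X\cup D$. Permuting the rows gives bijections between these sets of extensions. This has two consequences.

- The number of extensions depends only on the histogram of $U$.
- In a uniform extension, the law of the new entries of row $t$ depends only on that histogram and on $t[X]$.

**Reduction to the core.** Let $\Omega_0$ be the set of $n$-row tables on $W\cup\{S\}$ that have the same histogram as $T$ on each $M_j\cup\{S\}$. Every $M_j$ is anchored, so restriction maps $\Omega$ into $\Omega_0$.

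For a component $D$ of $G-W$, put $X_D=\partial D\cup\{S\}$ if $D$ meets $N$, and $X_D=\partial D$ otherwise. By Lemma 1(a), $\partial D$ is a clique of $G[W]$. Every such clique lies in some $M_j$. So every $U\in\Omega_0$ has the same histogram as $T$ on each $X_D$, and on each $H\in\mathcal H$ contained in $W\cup\{S\}$.

Any other $H\in\mathcal H$ meets exactly one component $D$ and lies in $D\cup X_D$. The extensions of $U$ to a member of $\Omega$ therefore form a product, with one factor for each $D$, and that factor depends only on the columns $X_D$. By the symmetry, the size of each factor is independent of $U$. It is positive because $T\in\Omega$.

Hence a uniform member of $\Omega$ restricts to a uniform $U\in\Omega_0$. Given $U$, the blocks of columns $D$ are independent.

A component $D$ that meets $Q$ misses $N$, so $X_D\subseteq W$. By the symmetry, the law of $t[Q\setminus W]$ given $U$ depends only on $t[W]$. Thus $t[S]$ and $t[Q\setminus W]$ are independent given $t[W]$, and
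$$\mu(s\mid x)=\mu(s\mid x_W).$$

**The law on the core.** We show by induction on $k$ that a row of a uniform member of $\Omega_0$ takes the value $(x_W,s)$ with probability
$$f(x_{M_1},s)\prod_{j=2}^k\frac{f(x_{M_j},s)}{f(x_{Z_j},s)}.\tag{3}$$
For $k=1$ this is immediate.

For $k>1$, delete the columns $M_k\setminus Z_k$. Since $Z_k$ lies in an earlier clique, the first $k-1$ constraints fix the histogram on $Z_k\cup\{S\}$. All tables satisfying these constraints thus have equally many extensions, and the shortened table is uniform among them.

An extension distributes a prescribed multiset of values among the rows with value $(x_{Z_k},s)$, uniformly at random. Such a row receives $x_{M_k\setminus Z_k}$ with probability $f(x_{M_k},s)/f(x_{Z_k},s)$. This proves (3).

Dividing by the positive factors $f(x_{M_j})$ and $f(x_{Z_j})$, which do not depend on $s$, gives (1). □

### A.3 Proof of Lemma 3

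If $W=\emptyset$, Lemma 2 shows that every posterior equals $\pi=\Phi(p)$. So assume $W\ne\emptyset$. The map $\Phi$ is continuous and $\mathcal R$ is closed. We may therefore assume that $p_C$ is a rational interior point of $\Gamma_C$ for every nonempty $C\in\mathcal C$.

**A family of connected sets.** Let $\mathcal D$ consist of all components of the graphs $G-Z$, for anchored $Z$, that meet $W$. By Lemma 1(b), every member of $\mathcal D$ meets $Q$. For $X\subseteq V$, let $\mathcal D(X)$ be the set of members that meet $X$. For $C\subseteq W$ and anchored $Z$,
$$\mathcal D(C)\subseteq\mathcal D(Z)\ \Longrightarrow\ C\subseteq Z.\tag{4}$$
Indeed, if $v\in C\setminus Z$, the component of $G-Z$ containing $v$ belongs to $\mathcal D(C)\setminus\mathcal D(Z)$. In particular, the sets $\mathcal D(C)$ for $C\in\mathcal C$ are distinct, and $\mathcal D(C)\neq\emptyset$ when $C\ne\emptyset$.

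**The table.** Let $\theta>0$ be a small rational number. Draw $F\subseteq\mathcal D$ by including each member independently with probability $\theta$. Attribute $v$ stores $F\cap\mathcal D(\{v\})$. Given $F$, draw $S$ from the distribution $r_F$ defined as follows:

- $r_F=p_C$ if $F=\mathcal D(C)$ for a nonempty $C\in\mathcal C$;
- $r_F=\pi$ for every other nonempty $F$;
- $r_\emptyset$ is chosen so that the overall law of $S$ is $\pi$.

Since $\Pr\{F=\emptyset\}\to1$ as $\theta\to0$, we have $r_\emptyset\to\pi$. So $r_\emptyset$ is a distribution for small $\theta$. All probabilities are rational, and we let $T$ be a finite table with exactly these frequencies.

**Compliance.** The value of a set $X\subseteq V$ carries the same information as $F\cap\mathcal D(X)$. Given $F\cap\mathcal D(X)=F_0$, the probability that $F=F_0$ tends to 1 as $\theta\to0$. Hence the conditional law of $S$ tends to $p_C$ if $F_0=\mathcal D(C)$ for a nonempty $C\in\mathcal C$, and to $\pi$ otherwise.

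Take $X=L$ for a nonempty $L\in\mathcal L$. In the first case, (4) gives $C\subseteq L$. So in both cases the limit is an interior point of $K_L$. There are finitely many pairs $(L,F_0)$, so $T$ is compliant for small $\theta$.

**The posterior.** Let $x^*$ be the value of $V$ when $F=\mathcal D$. It occurs in $T$. By the limit just computed, $f(\cdot\mid x^*_C)\to p_C$ for every $C\in\mathcal C$.

Consider any row of any table in $\Omega$, and any $D\in\mathcal D$. Two adjacent attributes of $D$ appear in a common published histogram, in which they always agree on whether $D\in F$. So they agree in this row. As $D$ is connected, all its attributes agree.

Every $D\in\mathcal D$ meets $Q$. Hence $t[Q]=x^*_Q$ forces $t[V]=x^*$. By Lemma 2,
$$\mu(\cdot\mid x^*_Q)=\mu(\cdot\mid x^*_{W\cup Q})\ \longrightarrow\ \Phi(p)\qquad(\theta\to0).\qquad\square$$

### A.4 Proof of Lemma 4

**Routes for the shares.** Since the core is not guarded, some $M\subseteq W$ is either a clique contained in no member of $\mathcal L$, or the vertex set of an induced cycle of length at least four.

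Write $\mathcal L=\{L_1,\dots,L_h\}$. Each $L_i$ is a clique, so it meets such a cycle in at most two vertices, which are then adjacent. In both cases $M\setminus L_i$ is nonempty and connected, and every vertex of $M$ lies in it or has a neighbor in it.

Let $D_i$ be the component of $G-L_i$ that contains $M\setminus L_i$. Then:

1. $D_i$ is connected and misses $L_i$;
2. $D_i$ meets both $Q$ and $N$, by Lemma 1(b);
3. any two of the sets $D_i$ touch.

**The table.** Identify $\Sigma$ with $\{0,\dots,c-1\}$. Take a rational $\lambda\in(0,1)$ and an integer $R\ge2c$. For an integer $a$, let $[a]$ be its representative modulo $2R+1$ in $I=\{-R,\dots,R\}$. Let $\rho$ be the distribution on $I$ proportional to $\lambda^{|y|}$.

Draw $S$ from $\pi$ and $Y_1,\dots,Y_{h-1}$ from $\rho$, all independently, and put
$$Y_h=[S-Y_1-\dots-Y_{h-1}].$$
Attribute $v$ stores the tuple of those $Y_i$ for which $v\in D_i$. Let $T$ be a finite table with exactly these rational frequencies.

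**Compliance.** By property 1, the value of $L_i$ is a function of $(Y_j)_{j\ne i}$. For $i=h$, this tuple is independent of $S$. For $i<h$,
$$\Pr\{Y_j=y_j\text{ for all }j\ne i\mid S=s\}=\rho\Big(\Big[s-\sum_{j\ne i}y_j\Big]\Big)\prod_{j\ne i,h}\rho(y_j).$$
The number $|[a]|$ is the distance from $a$ to the nearest multiple of $2R+1$, so it is 1-Lipschitz in $a$. Changing $s$ therefore changes this probability by a factor of at most $\lambda^{-c}$. The bound survives summation over $y$, and Bayes' rule gives
$$\lambda^{c}\le f(s\mid x_{L_i})/\pi(s)\le\lambda^{-c}.$$
For nonempty $L_i$, the distribution $\pi$ is interior to $K_{L_i}$. We can thus fix $\lambda$ so close to 1 that $T$ is compliant for every $R$.

**A small second moment.** Put $J=Y_1+\dots+Y_h-S$. If $|Y_j|\le R/(2h)$ for all $j<h$, then $S-\sum_{j<h}Y_j$ already lies in $I$, and $J=0$. For each $j<h$,
$$\Pr\{|Y_j|>R/(2h)\}\le \frac{2\lambda^{R/(2h)}}{1-\lambda}.$$
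Since $|J|\le(h+1)R$ always,
$$\mathbb E[J^2]\le\frac{2h(h+1)^2R^2\,\lambda^{R/(2h)}}{1-\lambda}.$$
Choose $R$ so large that this is at most $\eta$.

**The release determines this moment.** Let $U$ be any table in $\Omega$. Adjacent attributes of $D_i$ hold equal copies of $Y_i$ in every row of $U$, because a published histogram contains both. Since $D_i$ is connected, every row of $U$ has a well-defined value $Y_i$, and hence a well-defined value $J$.

By property 3, for all $i$ and $j$ some published histogram contains a copy of $Y_i$ and a copy of $Y_j$. By property 2, some published histogram contains $S$ and a copy of $Y_i$. The row averages of $Y_iY_j$, $Y_iS$ and $S^2$ are therefore the same in $U$ as in $T$.

Expanding the square shows that the row average of $J^2$ in $U$ is at most $\eta$. Since $J$ is an integer, it is nonzero in at most an $\eta$ fraction of the rows of $U$.

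Finally, every $D_i$ meets $Q$. Let $g(t[Q])=Y_1+\dots+Y_h$, reading each $Y_i$ from a fixed attribute in $D_i\cap Q$. Then $g(t[Q])=t[S]$ in every row with $J=0$. □
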